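# On Separable Convex Surrogates: Two Joint Dimensions Can Require $n-1$ Separate Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal and Agarwal (2015) design convex calibrated surrogates by eliciting vectors of scalar properties, such as expectations and quantiles. We determine how far this approach can be from optimal in the worst case. For every $n\ge 3$ we construct a finite loss on $n$ labels that has a two-dimensional convex calibrated surrogate, but for which every calibrated sum of scalar convex losses needs $n-1$ dimensions, whatever the prediction mapping. This is the cost of estimating the entire label distribution. More generally, for $D\ge2$ and $n\ge D(D+1)/2$, there is a loss of convex calibration dimension $D$ for which convex blocks of dimension less than $D$ need total dimension $n-1$. The proof uses the Ax–Schanuel theorem and does not bound the number of predictions. For fixed $D$, a second, elementary construction gives a lower bound of $\Omega(n)$ with $2^{O(n\log n)}$ predictions.

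**Keywords:** Convex calibrated surrogates, property elicitation, separable scoring rules, convex calibration dimension, lower bounds.

## 1. Introduction

Many multiclass learning algorithms solve several scalar convex problems separately and then combine the answers. Examples include one-versus-all methods, output codes (Allwein et al., 2000) and least-squares surrogates (Ramaswamy et al., 2013). Agarwal and Agarwal (2015) studied surrogates through the properties of the label distribution that they elicit. They proved a nearly tight dimension bound for vectors of expectations, and showed that quantiles can do much better. In both cases each coordinate has its own convex scoring rule. We ask whether a good enough choice of scalar properties always comes close to the dimension of the best convex surrogate.

Known lower bounds do not settle this question. The bound of Agarwal and Agarwal (2015, Theorem 7) covers only linear properties. The bounds of Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021), and recent applications such as Zhang (2026), hold for convex surrogates whether or not they are separable, and so cannot distinguish the two. Some economical surrogates do couple their coordinates, such as the surrogate of Ramaswamy et al. (2018) for classification with a reject option. The closest work on separability is that of Frongillo and Kash (2015), who ask which vectors of properties admit nonseparable scores. Nueve et al. (2024) combine several low-dimensional convex problems to recover consistency for the 0-1 loss. We know of no earlier result showing an unbounded gap between arbitrary separable and arbitrary convex calibrated surrogates.

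We show that the gap can be as large as possible: two dimensions against $n-1$. The same gap occurs at every block size, provided $n$ is large enough. We first reduce the problem to a game in which an adversary keeps a vector-valued property undetermined (Section 3). We then show that the adversary wins for the minimizer of the ordinary exponential loss with generic label vectors (Section 4). Finally, we give a quantitative construction that controls the number of predictions (Section 5). These are worst-case results, and the target losses are constructed for the purpose.

**Notation.** Let $[n]=\{1,\dots,n\}$. Let $\Delta_n$ be the probability simplex and $\Delta_n^\circ$ its relative interior. Norms are Euclidean unless marked otherwise. For $\psi:[n]\times\mathbb R^d\to\mathbb R_+$, write $\psi_p(u)=\sum_y p_y\psi(y,u)$. A sequence $(u_m)$ is *minimizing for $p$* if $\psi_p(u_m)\to\inf\psi_p$. For a subspace $W\subseteq\mathbb R^n$, put $F_W=\Delta_n^\circ\cap W^\perp$. A nonempty set of this form is a *flat*, and has dimension $n-1-\dim W$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $D$.

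## 2. Preliminaries and Background

### 2.1. Calibrated Surrogates and Block Separability

A finite loss is a function $\ell:[n]\times\mathcal T\to\mathbb R_+$, where $\mathcal T$ is a finite set of predictions. The *regret* of $t$ under $p$ is $\ell_p(t)-\min_{t'}\ell_p(t')$, and $\mathrm{Opt}(\ell,p)$ is the set of predictions with zero regret. A surrogate $\psi:[n]\times\mathbb R^d\to\mathbb R_+$ is *$\ell$-calibrated* if some mapping $\mathrm{pred}:\mathbb R^d\to\mathcal T$ satisfies

$$\inf_{u:\ \mathrm{pred}(u)\notin\mathrm{Opt}(\ell,p)}\psi_p(u)\;>\;\inf_u\psi_p(u)\qquad\forall p\in\Delta_n .$$

The *convex calibration dimension* $\mathrm{CCdim}(\ell)$ is the least $d$ for which there is an $\ell$-calibrated surrogate that is convex in $u$.

**Definition 1 (Separable dimension).** *A surrogate is $r$-separable if*

$$\psi(y,u)=\sum_{b=1}^B\psi^b(y,u^b),\qquad u^b\in\mathbb R^{d_b},\quad 1\le d_b\le r,$$

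*where each $\psi^b$ is nonnegative and convex in $u^b$. Let $\mathrm{Sep}_r(\ell)$ be the least total dimension $\sum_b d_b$ of an $r$-separable $\ell$-calibrated surrogate.*

The blocks need not be smooth or have minimizers, and pred may combine them in any way. Least-squares estimation of $p_1,\dots,p_{n-1}$ is 1-separable and is calibrated for every loss. Hence

$$\mathrm{CCdim}(\ell)\le\mathrm{Sep}_r(\ell)\le\mathrm{Sep}_1(\ell)\le n-1. \tag{1}$$

**Example 1 (Expectations and quantiles).** Any vector of expectations, quantiles and expectiles is elicited by a 1-separable surrogate, even when each coordinate uses a different numerical encoding of the labels. Thus $\mathrm{Sep}_1$ covers the linear properties and quantile vectors of Agarwal and Agarwal (2015), and all mixtures of them.

### 2.2. Level Sets of Convex Scoring Rules

We use only one fact about an individual block. It is the subgradient argument of Ramaswamy and Agarwal (2016), which also underlies Theorem 9 of Agarwal and Agarwal (2015). Appendix A proves the form we need.

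**Lemma 2 (A block has a common minimizing sequence on a flat).** *Let $\psi:[n]\times\mathbb R^r\to\mathbb R_+$ be convex, with $r\le n-1$, and let $p\in\Delta_n^\circ$. There are an $r$-dimensional subspace $V\subseteq p^\perp$ and a sequence that is minimizing for every $q\in F_V$.*

For a jointly convex surrogate, this lemma is applied once, at a single distribution. For a separable surrogate we may apply it at a different distribution for each block. Our lower bounds exploit this freedom.

## 3. Resistant Properties

Fix $2\le D\le n-1$. Call $\varphi:[n]\times\mathbb R^D\to\mathbb R_+$ a *regular scoring rule* if each $\varphi(y,\cdot)$ is $C^2$ with positive definite Hessian, and $\varphi_p$ has a minimizer $\Gamma(p)$ for every $p\in\Delta_n^\circ$. This minimizer is unique, and $\Gamma$ is $C^1$ by the implicit function theorem.

The following game is in the spirit of the resisting oracles of Nemirovski and Yudin (1983). Initially $W=\{0\}$. In each round, an adversary names a distribution $p\in F_W$. A learner then replaces $W$ by a subspace $W'$ satisfying

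$$W\subseteq W'\subseteq p^\perp,\qquad \dim W'\le\dim W+D-1 .$$

With *budget* $d$, the learner may play at most $d$ rounds and must keep $\dim W\le d$.

**Definition 3 (Resistant property).** *The property $\Gamma$ is $(d,\delta)$-resistant, where $\delta>0$, if there are a compact set $C\subset\Delta_n^\circ$ and an adversary strategy with the following guarantee. Against any learner with budget $d$, the final flat contains $q,q'\in C$ with $\|\Gamma(q)-\Gamma(q')\|\ge\delta$.*

To pass from a property to a finite loss, we use the polyhedral embedding construction of Finocchiaro et al. (2019). Appendix B proves the following special case.

**Lemma 4 (Finite losses from polyhedral surrogates).** *Suppose each $\tilde\varphi(y,\cdot):\mathbb R^D\to\mathbb R_+$ is coercive and is a maximum of at most $P$ affine functions. There is a set $\mathcal T\subset\mathbb R^D$ of at most $(nP^2)^D$ points that contains a minimizer of $\tilde\varphi_p$ for every $p\in\Delta_n$, and such that $\tilde\varphi$ is calibrated for its restriction to $[n]\times\mathcal T$.*

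**Theorem 5 (Lower bounds via resistant properties).** *Suppose a regular scoring rule $\varphi$ elicits a $(d,\delta)$-resistant property $\Gamma$. Then there is a finite loss $\ell$ on $n$ labels with*

$$\mathrm{CCdim}(\ell)\le D\qquad\text{and}\qquad \mathrm{Sep}_{D-1}(\ell)\ge d+1 .$$

*If also $I\preceq\nabla^2\varphi(y,\cdot)\preceq3I$, $\|\Gamma\|\le\frac12$ and $\delta\le1$, then $\ell$ can be taken to have $(n/\delta)^{O(1)}$ predictions.*

**Proof.** Take $C$ from Definition 3. By compactness,

$$\kappa=\min\big\{\varphi_p(\gamma)-\varphi_p(\Gamma(p)):\ p\in C,\ \|\gamma-\Gamma(p)\|=\delta/3\big\}>0 .$$

Choose a cube $[-R,R]^D$ containing all the spheres in this definition. Let $\tilde\varphi(y,\gamma)$ be the maximum of $0$, $\|\gamma\|_\infty-R$, and the tangent planes of $\varphi(y,\cdot)$ at the points of a grid in the cube. For a fine enough grid there is $\eta<\kappa$ with $\varphi-\eta\le\tilde\varphi\le\varphi$ on the cube. Let $\ell$ be the finite loss given by Lemma 4. Then $\mathrm{CCdim}(\ell)\le D$.

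For $p\in C$, the function $\tilde\varphi_p$ exceeds $\tilde\varphi_p(\Gamma(p))$ by at least $\kappa-\eta$ on the sphere of radius $\delta/3$ around $\Gamma(p)$. By convexity it does so outside the sphere too. Since $\mathcal T$ contains a global minimizer,

$$p\in C,\quad \|t-\Gamma(p)\|\ge\delta/3\quad\Longrightarrow\quad t\text{ has regret at least }\kappa-\eta\text{ under }p. \tag{2}$$

Let $\psi$ be $(D-1)$-separable with total dimension at most $d$. Use it to play the learner, as follows. In round $b$, apply Lemma 2 to $\psi^b$ at the distribution named by the adversary. This gives a subspace $V_b$ and a sequence $(u^b_m)_m$. Reply with $W'=W+V_b$, which is a legal move.

The final flat lies in every $F_{V_b}$. By separability, $u_m=(u^1_m,\dots,u^B_m)$ is therefore minimizing for both of the distributions $q,q'$ in Definition 3. For any prediction mapping, $\mathrm{pred}(u_m)$ takes some value $t$ infinitely often. This $t$ is at distance at least $\delta/2$ from $\Gamma(q)$ or from $\Gamma(q')$. By (2), $\psi$ is not calibrated.

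Under the additional assumptions, $\kappa\ge\delta^2/18$ and we may take $R=1$. A grid of mesh at most $\delta/(6\sqrt D)$ gives $\eta=\delta^2/24$. Thus $P=O(\delta^{-D})$, and Lemma 4 gives the bound on $|\mathcal T|$. ∎

The regret $\kappa-\eta$ does not depend on $\psi$ or on pred. So separable surrogates within the budget cannot even approach calibration: their worst-case limiting regret is bounded away from zero.

## 4. Lower Bounds via the Exponential Loss

Let $D\ge2$ and $n\ge D(D+1)/2$. Choose $a_1,\dots,a_n\in\mathbb R^D$ whose $nD$ coordinates are algebraically independent over $\mathbb Q$, and whose convex hull has the origin in its interior. The first condition holds almost everywhere, and the second holds on a nonempty open set. Define

$$\varphi(y,\gamma)=e^{\langle a_y,\gamma\rangle},\qquad \Gamma(p)=\operatorname*{argmin}_{\gamma\in\mathbb R^D}\sum_y p_y\,e^{\langle a_y,\gamma\rangle}. \tag{3}$$

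This scoring rule is regular, and $\Gamma$ is real analytic on $\Delta_n^\circ$. Its derivative has rank $D$ everywhere.

### 4.1. Rigidity on Flats

A linear property can be determined one coordinate at a time, because fixing a coordinate cuts out a flat on which the rank has dropped by one. The property in (3) allows no such partial progress. Appendix C proves the following statement.

**Theorem 6 (Constant or of maximal rank).** *Let $\Gamma$ be as in (3), under the assumptions above, and let $F$ be a flat. Either $\Gamma$ is constant on $F$, or the derivative of $\Gamma|_F$ has rank $\min\{D,\dim F\}$ at some point of $F$.*

### 4.2. The Largest Possible Gap

A block of dimension less than $D$ cannot turn a map of rank $D$ into a constant. Theorem 6 then lets the adversary restore maximal rank by moving within the new flat.

**Theorem 7 ($D$ joint dimensions versus $n-1$ separate ones).** *For every $D\ge2$ and $n\ge D(D+1)/2$, there is a finite loss $\ell$ on $n$ labels with*

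$$\mathrm{CCdim}(\ell)=D\qquad\text{and}\qquad\mathrm{Sep}_1(\ell)=\dots=\mathrm{Sep}_{D-1}(\ell)=n-1 .$$

**Proof.** We show that the property in (3) is $(n-2,\delta)$-resistant for some $\delta>0$. Call $(p,W)$ *good* if $p\in F_W$, $\dim W\le n-2$, and $\Gamma|_{F_W}$ has rank $\min\{D,\dim F_W\}$ at $p$. Every pair $(p,\{0\})$ with $p\in\Delta_n^\circ$ is good.

Suppose $(p,W)$ is good and $W'$ is a legal reply. Then $\Gamma|_{F_{W'}}$ has positive rank at $p$:

- If $\dim F_W\ge D$, the rank was $D$ and falls by at most $D-1$.
- If $\dim F_W<D$, the derivative was injective, and $\dim F_{W'}\ge1$.

Hence $\Gamma$ is nonconstant on $F_{W'}$. By Theorem 6, there is $p'$ such that $(p',W')$ is good.

It remains to make these choices uniform over learners. Give the subspaces of each dimension the usual compact Grassmannian topology. For $p'\in F_{W'}$ and $W''$ near $W'$, let $\pi_{W''}(p')$ be the orthogonal projection of $p'$ onto $(W'')^\perp$, rescaled to have sum one. It lies in $F_{W''}$ and depends continuously on $W''$. If $(p',W')$ is good, then so is $(\pi_{W''}(p'),W'')$ for $W''$ near $W'$, because maximal rank is an open condition.

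Let $\mathcal S_0$ consist of one good pair $(p,\{0\})$. Given a compact set $\mathcal S_j$ of good pairs, the set $\mathcal W_j$ of legal replies to its members is compact. Cover $\mathcal W_j$ by finitely many compact neighborhoods on which the continuous choice above is good. The resulting pairs form a compact set $\mathcal S_{j+1}$. The adversary can therefore remain in $\mathcal S_j$ after $j$ rounds.

The final subspace lies in the compact set $\bigcup_{j\le n-2}\mathcal W_j$. The flat of each member of this set contains two points with different values of $\Gamma$. Extend these two points by $\pi$ to a compact neighborhood on which their values remain different, and take a finite cover. This gives the required $C$ and $\delta$.

Theorem 5 and (1) now give $\mathrm{CCdim}(\ell)\le D$ and the stated separable dimensions. A convex surrogate of dimension at most $D-1\le n-2$ is a single block, so it cannot be calibrated. Thus $\mathrm{CCdim}(\ell)=D$. ∎

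**Corollary 8 (Eliciting a property in pieces).** *Let $\Gamma$ be as in (3), under the same assumptions. Suppose $\Gamma$ is a function of properties $\Lambda_1,\dots,\Lambda_B$ on $\Delta_n^\circ$, each of dimension less than $D$ and each having a nonnegative convex strictly proper scoring rule. Then their dimensions sum to at least $n-1$.*

**Proof.** Otherwise, play the game as in the proof of Theorem 5. This gives $q,q'$ with $\Gamma(q)\ne\Gamma(q')$ that share a minimizing sequence for each scoring rule. Every minimizing sequence of a finite convex function with a unique minimizer converges to that minimizer. So $\Lambda_b(q)=\Lambda_b(q')$ for all $b$, a contradiction. ∎

## 5. Lower Bounds via Multiscale Properties

### 5.1. Controlling the Number of Predictions

The compactness argument in Theorem 7 gives no bound on $|\mathcal T|$. We now give up a constant factor in the dimension to obtain one. The scoring rule is a quadratic plus small oscillations, with a separate group of labels for each wavelength. Each block forces the adversary to move to a shorter wavelength, and a subspace of dimension $d$ can make only $O(d)$ wavelengths unusable. Appendix D gives the proof.

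**Theorem 9 (A linear gap with $2^{O(n\log n)}$ predictions).** *For every $D\ge2$ there is a constant $m=m(D)$ such that, for all $n\ge3m$, some loss $\ell$ with $n$ labels and $2^{O(n\log n)}$ predictions satisfies*

$$\mathrm{CCdim}(\ell)\le D\qquad\text{and}\qquad \mathrm{Sep}_{D-1}(\ell)\ge\lfloor n/(3m)\rfloor .$$

We can apply the theorem to a subset of the labels and make the other labels duplicates. For fixed $D$ and large $n$ and $k$, this gives a loss with $n$ labels, at most $k$ predictions, $\mathrm{CCdim}(\ell)\le D$, and

$$\mathrm{Sep}_{D-1}(\ell)=\Omega\Big(\min\Big\{n,\ \frac{\log k}{\log\log k}\Big\}\Big). \tag{4}$$

In particular, the gap is unbounded even when $k\le n$.

### 5.2. Adaptively Chosen Blocks

Suppose a procedure chooses each block after seeing minimizers of the earlier ones, using blocks whose minima are attained. Suppose it must return an optimal prediction whichever minimizers it receives. Our lower bounds also apply to its worst-case total dimension. The adversary answers with a minimizer for its current distribution, and Lemma 2 holds with a constant sequence (see Appendix A).

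For such procedures, (4) is tight up to the factor $\log\log k$ among the losses arising from Lemma 4. This follows from the standard centerpoint cutting method. Start with $S=\mathcal T$. Choose a point $c$ such that every closed halfspace containing $c$ contains at least $|S|/(D+1)$ points of $S$ (Rado, 1946). The value $\tilde\varphi_p(c)$ and a subgradient $g$ at $c$ are given by $D+1$ expectations. Discard every $t\in S$ with $\langle g,t-c\rangle\ge0$, since none of these is better than $c$. After $O(\log k)$ repetitions $S$ is empty. The best point queried is then a global minimizer, and pred maps it to an optimal prediction.

Whether an $n^{\Omega(1)}$ lower bound for nonadaptive blocks is possible with bounded CCdim and polynomially many predictions remains open.

## Appendix A. Proof of Lemma 2

Let $u_m$ minimize $\psi_p(u)+\|u\|^2/m$. There are subgradients $g_{m,y}$ of $\psi(y,\cdot)+\|\cdot\|^2/m$ at $u_m$ with $\sum_y p_yg_{m,y}=0$. The $n\times r$ matrix with rows $g_{m,y}$ has its columns in $p^\perp$. Let $V_m\subseteq p^\perp$ be an $r$-dimensional subspace containing these columns. Then $u_m$ minimizes $\psi_q+\|\cdot\|^2/m$ for every $q\in F_{V_m}$.

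Pass to a subsequence along which $V_m\to V$. The numbers $\psi(y,u_m)$ are bounded, because $\psi\ge0$, $p$ has full support and $\psi_p(u_m)\le\psi_p(0)$.

Given $q\in F_V$, project it onto $V_m^\perp$ and rescale to have sum one. For large $m$ this gives $q_m\in F_{V_m}$ with $q_m\to q$. For every $u$,

$$\psi_{q_m}(u_m)\le\psi_{q_m}(u)+\|u\|^2/m .$$

By boundedness, $\limsup_m\psi_q(u_m)\le\psi_q(u)$, as required.

If $\psi_p$ has a minimizer, the first paragraph without the quadratic term gives the conclusion for the constant sequence at that minimizer. ∎

## Appendix B. Proof of Lemma 4

Consider the arrangement of all hyperplanes on which two nonparallel affine pieces of the same $\tilde\varphi(y,\cdot)$ agree. It has at most $nP^2$ hyperplanes. Let $\mathcal T$ be its set of vertices, so that $|\mathcal T|\le(nP^2)^D$, and let $\ell$ be the restriction of $\tilde\varphi$ to $[n]\times\mathcal T$.

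Each $\tilde\varphi_p$ is coercive, and is affine on every closed cell of every dimension. If a relative interior point of a cell is a global minimizer, then so is every point of the closed cell. Thus $A(p)=\operatorname{argmin}\tilde\varphi_p$ is a nonempty union of bounded closed cells. There are finitely many such sets, and every nonempty intersection of them contains a vertex. In particular, $\mathrm{Opt}(\ell,p)=\mathcal T\cap A(p)$.

By compactness, there is $\epsilon>0$ such that any family of these sets whose $\epsilon$-neighborhoods have a common point itself has a common point. Let $\mathrm{pred}(u)$ be a vertex common to all the sets $A(p)$ at distance less than $\epsilon$ from $u$. If there are none, choose any vertex.

If $\mathrm{pred}(u)\notin\mathrm{Opt}(\ell,p)$, then $\operatorname{dist}(u,A(p))\ge\epsilon$. On that set, $\tilde\varphi_p$ is bounded away from its minimum, by continuity and coercivity. ∎

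## Appendix C. Proof of Theorem 6

Write $\operatorname{td}(\cdot)$ for the transcendence degree over $\mathbb R$ of the field generated by a collection of functions. We use the following case of Ax (1971, Theorem 3).

**Theorem 10 (Ax–Schanuel).** *Let $z_1,\dots,z_N$ be real analytic functions on a connected open subset of a Euclidean space. Suppose no nontrivial rational linear combination of them is constant, and let $\rho$ be the maximal rank of their Jacobian. Then $\operatorname{td}(z_1,\dots,z_N,e^{z_1},\dots,e^{z_N})\ge N+\rho$.*

Let $A$ be the $n\times D$ matrix with rows $a_y$. Algebraic independence has three consequences. In each case, a suitable minor is a nonzero rational polynomial in the entries of $A$.

1. Any $D$ of the $a_y$ are linearly independent.
2. $A^\top$ maps any $j\le D$ linearly independent rational vectors to linearly independent vectors.
3. No nonzero quadratic form vanishes at all the $a_y$. This uses $n\ge D(D+1)/2$.

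These are statements about matrix ranks, so they remain true over any extension field of $\mathbb R$.

**Step 1: Reduction to a small flat.** Let $\rho$ be the maximal rank of $\Gamma|_F$. Suppose, for a contradiction, that $1\le\rho<\min\{D,\dim F\}$. At a point of rank $\rho$, choose $\rho$ tangent directions with independent images, and one further independent direction. Replace $F$ by the flat through that point spanned by these directions. We now have $F=F_W$ with $\dim F=\rho+1$, and the maximal rank is still $\rho$.

Let $\mathbb F$ be the fraction field of the real analytic functions on $F$. Define

$$z_y=\langle a_y,\Gamma\rangle,\qquad E_y=e^{z_y},\qquad G=\operatorname{diag}(E)A .$$

The first-order condition for $\Gamma$ is $G^\top p=0$. Differentiating it shows that the derivative of $\Gamma$ in direction $v$ is $-H^{-1}G^\top v$, where $H$ is the Hessian of $\varphi_p$ at $\Gamma(p)$. The space $W^\perp$ is spanned by $p$ and the tangent space of $F$. Therefore the restriction of $G^\top$ to $W^\perp$ has rank $\rho$ over $\mathbb F$. Note that $\dim W^\perp=\rho+2$.

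**Step 2: A lower bound on transcendence degree.** Let $h\ge1$ be the dimension of the affine hull of $\Gamma(F)$. Then $\operatorname{td}(z)\le h$.

For $\nu\in\mathbb Q^n$, the function $\sum_y\nu_yz_y$ is constant exactly when $A^\top\nu$ is orthogonal to the directions of this hull. By fact 2, there are at most $D-h$ independent such $\nu$. Thus a maximal subfamily of the $z_y$ that is rationally independent modulo constants has at least $n-D+h$ members. Its Jacobian has the same rank as that of $z$, whose maximum is $\rho$. Theorem 10 gives $\operatorname{td}(z,E)\ge n-D+h+\rho$, and hence

$$\operatorname{td}(E)\ge n-D+\rho. \tag{5}$$

**Step 3: The case $\rho=D-1$.** Here $\dim W=n-1-D$. By Step 1, there is a nonzero $\xi\in\mathbb F^D$ such that $f=G\xi$ lies in the $\mathbb F$-span of $W$.

Let $Z=\{y:\langle a_y,\xi\rangle=0\}$. By fact 1, $|Z|\le D-1$, and $\xi$ lies in the $\mathbb F$-span of a real subspace of dimension $D-|Z|$. Rescale $\xi$ so that one of its coefficients in a real basis of that subspace is 1. Then

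$$\operatorname{td}(\xi)\le D-1-|Z|,\qquad \operatorname{td}(f)\le n-1-D .$$

For $y\notin Z$ we have $E_y=f_y/\langle a_y,\xi\rangle$. Consequently

$$\operatorname{td}(E)\le\operatorname{td}(\xi)+\operatorname{td}(f)+|Z|\le n-2,$$

which contradicts (5). This completes the proof when $D=2$.

**Step 4: The case $\rho\le D-2$.** Let $\mathcal N$ be the kernel of $G^\top$ in the $\mathbb F$-span of $W^\perp$. It has dimension two. In coordinates given by a real basis of $W^\perp$, its reduced echelon basis has at most $2\rho$ nonconstant entries. These entries generate a field $\mathbb F_0$ of transcendence degree at most $2\rho$.

The vector $E$ satisfies the linear system

$$\sum_y q_y\langle a_y,\xi\rangle E_y=0\qquad(q\in\mathcal N,\ \xi\in\mathbb F^D),$$

which is spanned by equations with coefficients in $\mathbb F_0$. We claim that its rank is at least $2D-1$. The claim gives

$$\operatorname{td}(E)\le2\rho+n-(2D-1)\le n-D+\rho-1,$$

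again contradicting (5).

To prove the claim, take a basis $p,q$ of $\mathcal N$ in which $p$ is the vector of coordinate functions on $F$. All entries of $p$ are nonzero. If the rank were at most $2D-2$, there would be two independent pairs $(\xi_i,\zeta_i)\in\mathbb F^{2D}$ with

$$p_y\langle a_y,\xi_i\rangle=q_y\langle a_y,\zeta_i\rangle\qquad(y\in[n],\ i=1,2). \tag{6}$$

The vectors $\zeta_1,\zeta_2$ are independent, because a solution with $\zeta=0$ also has $\xi=0$. The quadratic form

$$a\mapsto\langle a,\xi_1\rangle\langle a,\zeta_2\rangle-\langle a,\xi_2\rangle\langle a,\zeta_1\rangle$$

vanishes at every $a_y$, so it is zero by fact 3. Unique factorization then gives $\xi_1=\theta\zeta_1$ for some $\theta\in\mathbb F$.

By (6), $q_y=\theta p_y$ whenever $\langle a_y,\zeta_1\rangle\ne0$. By fact 1, the nonzero vector $q-\theta p$ therefore has at most $D-1$ nonzero entries. But it lies in $\mathcal N$, so $\sum_y(q_y-\theta p_y)E_ya_y=0$. This contradicts fact 1 and proves the claim. ∎

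## Appendix D. Proof of Theorem 9

**Step 1: One wavelength.** Put $J=D^2+D+1$. Let $\Phi:\mathbb R^D\to\mathbb R^m$ list a basis of the real trigonometric polynomials of degree at most $J$ in each variable. Scale it so that $\Phi$ and its first three derivatives have operator norm at most 1 everywhere.

There is $c_0\in(0,1]$, depending only on $D$, such that

$$\Big\|\sum_{j=1}^J\Phi'(x_j)\xi_j\Big\|\ge c_0\max_j\|\xi_j\| \tag{7}$$

for all $\xi_j\in\mathbb R^D$, whenever the pairwise distances of $x_1,\dots,x_J$ lie in $[1/J,2]$. To see this, consider the trigonometric polynomial

$$x\mapsto\sin(x_l-x_{j,l})\prod_{i\ne j}\sum_{s=1}^D\big(1-\cos(x_s-x_{i,s})\big).$$

Its gradient vanishes at $x_i$ for $i\ne j$, and at $x_j$ it is a positive multiple of the $l$th coordinate vector. So the left side of (7) vanishes only if every $\xi_j$ does. Periodicity and compactness give $c_0$.

**Step 2: The scoring rule.** Set

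$$T=\lfloor n/m\rfloor,\qquad d=\lfloor T/3\rfloor-1,\qquad c_1=\frac{c_0}{4J},\qquad \tau=\frac1{2n^2},\qquad\lambda=\frac{c_1\tau}{3}.$$

Divide $mT$ of the labels into $T$ groups of size $m$. Define $\Psi:\mathbb R^D\to\mathbb R^n$ to equal $\lambda^{2i}\Phi(\gamma/\lambda^i)$ on group $i$, and zero on any remaining labels. Let

$$\varphi(y,\gamma)=\|\gamma\|^2+1-\Psi_y(\gamma).$$

This scoring rule is regular, its Hessians lie between $I$ and $3I$, and its minimizer satisfies $\|\Gamma\|\le\frac12$. We show that $\Gamma$ is $(d,\lambda^{T+1})$-resistant. Theorem 5 then gives the result, since $d+1=\lfloor n/(3m)\rfloor$ and $\lambda^{-(T+1)}=2^{O(n\log n)}$.

Let $M(\gamma)=\Psi'(\gamma)$, whose rows in group $i$ form the matrix $\lambda^i\Phi'(\gamma/\lambda^i)$. For a subspace $U\subseteq\mathbb R^n$, put

$$\sigma(\gamma,U)=\min_{\|\xi\|=1}\operatorname{dist}(M(\gamma)\xi,U).$$

Call group $i$ *exposed by $U$* if some unit vector supported on that group is within distance $\frac12$ of $U$. Such a vector has squared projection at least $\frac34$ onto $U$, and vectors from different groups are orthogonal. So at most $\frac43\dim U$ groups are exposed.

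**Step 3: Restoring rank.** We claim the following. If group $i$ is not exposed by $U$, then every continuous path whose endpoints are at distance at least $\lambda^i$ contains a point $\gamma$ with $\sigma(\gamma,U)\ge c_1\lambda^i$.

Choose points $\gamma_1,\dots,\gamma_J$ on the path, with $\gamma_1$ its starting point and $\|\gamma_j-\gamma_1\|=(j-1)\lambda^i/J$. If the claim fails, there are unit vectors $\xi_j$ with $\operatorname{dist}(M(\gamma_j)\xi_j,U)<c_1\lambda^i$. Since $J>D+D^2$, we can choose $\alpha\in\mathbb R^J$ with $\|\alpha\|_\infty=1$ such that

$$\sum_j\alpha_j\xi_j=0,\qquad\sum_j\alpha_j\xi_j(\gamma_j-\gamma_1)^\top=0. \tag{8}$$

Let $w=\sum_j\alpha_jM(\gamma_j)\xi_j$, and let $w^{(s)}$ be its part on group $s$. Then $\operatorname{dist}(w,U)\le Jc_1\lambda^i$, and:

- For $s=i$, inequality (7) gives $\|w^{(i)}\|\ge c_0\lambda^i$.
- For $s>i$, we have $\|w^{(s)}\|\le J\lambda^s$.
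- For $s<i$, the equations (8) cancel the constant and linear Taylor terms of $M$ at $\gamma_1$. Hence $\|w^{(s)}\|\le\frac J2\lambda^{2i-s}$.

Since $\lambda\le\frac12$, the groups other than $i$ contribute at most $3J\lambda^{i+1}$ in total. Therefore

$$\operatorname{dist}(w^{(i)},U)\le J(c_1+3\lambda)\lambda^i\le\tfrac12c_0\lambda^i\le\tfrac12\|w^{(i)}\| .$$

So group $i$ is exposed, a contradiction.

**Step 4: The adversary.** For the current subspace $W$, let $U=W+\mathbb R\mathbf 1$. Then $U^\perp$ is the tangent space of $F_W$. The adversary maintains a distribution $p\in F_W$ and an index $i\le T$ with

$$\sigma(\Gamma(p),U)\ge c_1\lambda^i. \tag{9}$$

It starts with the uniform distribution and $i=1$. Group 1 is not exposed by $\mathbb R\mathbf 1$, because $m/n\le\frac13$. For any unit $\xi$, the part of $M(\gamma)\xi$ on group 1 has norm at least $c_0\lambda$ by (7), and the rest has norm at most $2\lambda^2$. Thus $\sigma\ge c_0\lambda/2-2\lambda^2\ge c_1\lambda$, and (9) holds initially.

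Suppose the learner enlarges $U$ to $U'$. By (9), the projection of the column space of $M=M(\Gamma(p))$ onto $U^\perp$ has dimension $D$, and every unit vector $v$ in this projection satisfies $\|M^\top v\|\ge c_1\lambda^i$. The space $(U')^\perp$ has codimension at most $D-1$ in $U^\perp$, so it contains such a $v$.

The gradient of $\varphi_{p+\tau v}$ at $\Gamma(p)$ is $-\tau M^\top v$. This gradient is 3-Lipschitz and vanishes at $\Gamma(p+\tau v)$. Hence

$$\|\Gamma(p+\tau v)-\Gamma(p)\|\ge\tau c_1\lambda^i/3=\lambda^{i+1}. \tag{10}$$

Let $i'$ be the first index after $i$ whose group is not exposed by $U'$. Apply Step 3 to the path $s\mapsto\Gamma(p+sv)$, $0\le s\le\tau$. It gives a distribution in the new flat that satisfies (9) with index $i'$.

Such an index always exists. At most $d+1$ indices are used during the game. Every skipped group remains exposed as $U$ grows, so at most $\frac43(d+1)$ indices are skipped. Together these number at most $\frac73(d+1)<T$.

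When the learner stops, apply (10) once more with $U'=U$. This gives two distributions in the final flat whose values of $\Gamma$ are at least $\lambda^{T+1}$ apart. There are at most $d+1\le n$ moves, each of length at most $\tau$. So every distribution used lies within $1/(2n)$ of the uniform distribution. This ball is a compact subset of $\Delta_n^\circ$ and serves as $C$. ∎
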